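# On the Computational Price of Block Labels in Gaussian Graphical Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labelled block ordering of $p$ variables declares each block to be an undirected graph, a directed acyclic graph (DAG) or an arbitrary chain graph. We study the worst-case cost of these declarations when a Gaussian model has to be learnt.

Under faithfulness, the equivalence class can be computed from the covariance matrix in time $3^m$ times a polynomial, where $m$ is the size of the largest block that allows arrows. Under the randomised exponential time hypothesis (ETH) the exponent cannot be $o(m)$, even if all nonzero partial correlations are at least inverse-polynomial. With the same guarantee, unless NP = RP, no polynomial algorithm can tell a DAG with at most $p^{1+\delta}$ edges from a complete one.

In finite samples, blocks that allow lines are much more expensive. For a single such block, under ETH, approaching the optimal BIC to within $p^2/\mathrm{polylog}\,p$ takes time $2^{p^2/\mathrm{polylog}\,p}$, even with $p^7$ observations and a well-conditioned sample covariance matrix. Up to logarithmic factors, this is the accuracy of the saturated model and the exponent of exhaustive search. Under randomised ETH, a bound of the same form holds for recovering the true undirected graph from a polynomial sample that suffices for exhaustive search.

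*Keywords:* $\mathcal B$-essential graph; BIC; chain graph; covariance selection; exponential time hypothesis; faithfulness; labelled block ordering; structural learning.

## 1 Introduction

A chain graph (CG) describes the conditional independencies of a random vector by means of arrows and lines. In the traditional approach of Wermuth and Lauritzen (1990), the variables are arranged in ordered blocks and only lines are admitted within a block. Roverato and La Rocca (2004) argued that an ordering alone does not justify this restriction. They gave each block a label $u$, $d$ or $g$, according to whether it must be an undirected graph (UG), must be a DAG, or may be any CG. For the resulting *labelled block ordering* $\mathcal B$ they represented each equivalence class by a *$\mathcal B$-essential graph*.

One of their reasons for using background knowledge was computational, and they suggested that their representation could support an efficient search procedure. We ask how efficient any such procedure can be, and how the answer depends on the labels. For Gaussian models there are two different obstacles.

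The first comes from arrows and persists with unlimited data. Chickering *et al.* (2004) proved that large-sample learning of discrete DAG models is NP-hard; see also Bhattacharyya *et al.* (2025). Their distributions need not be faithful to a DAG on the observed variables, whereas faithfulness is the usual assumption in consistency theorems. Under faithfulness, learning is polynomial for bounded degree (Kalisch and Bühlmann, 2007), and exponential lower bounds are known for algorithms confined to independence queries (Zhang *et al.*, 2024). Query bounds leave open whether the numerical values in a covariance matrix offer a shortcut. We show that they do not. Unless NP = RP, no polynomial algorithm can always remove even one edge from the complete graph, although the distribution is faithful, with an inverse-polynomial margin, to a DAG with at most $p^{1+\delta}$ edges.

The second obstacle comes from lines and appears in finite samples. A DAG with optimal BIC can be found in time $2^{O(p)}$ (Silander and Myllymäki, 2006). For covariance selection (Dempster, 1972) exact methods exist (Bertsimas *et al.*, 2020), but without a comparable guarantee. We show that under ETH the exponent must be nearly quadratic, for UGs and for CGs, even when a nearly quadratic error in BIC is tolerated. Under randomised ETH, the same exponent applies to recovering the true UG at a polynomial sample size at which exhaustive search succeeds.

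The closest results of this second kind concern sparse regression (Natarajan, 1995; Zhang *et al.*, 2014; Foster *et al.*, 2015; Gao and Aragam, 2025). A regression has only $2^p$ submodels, so those results cannot give a superlinear exponent. Quadratic exponents are known for a few combinatorial problems, such as list edge colouring (Kowalik and Socała, 2018).

Section 2 collects notation and the results that we quote. Section 3 treats learning under faithfulness and Section 4 treats finite samples. Section 5 discusses the scope of the conclusions.

## 2 Preliminaries and Notation

We use the Lauritzen–Wermuth–Frydenberg Markov property and refer to Lauritzen (1996) for standard terminology. All distributions are centred, nonsingular and Gaussian.

###  2.1 Chain graph models

Let $\mathcal B=(V_1^{\ell_1},\dots,V_k^{\ell_k})$ be a labelled block ordering of $V$. Put $p=|V|$, $p_i=|V_i|$ and $q_i=p_1+\dots+p_i$.

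A graph *follows* a ranking $r:V\to\mathbb N$ if its lines join vertices of equal rank and its arrows point to the higher rank. A *$\mathcal B$-ranking* gives higher ranks to later blocks, is constant on each $u$-block and is injective on each $d$-block. The $\mathcal B$-consistent chain graphs, or *$\mathcal B$-CGs*, are the graphs that follow some $\mathcal B$-ranking. We write $e(\mathcal G)$ for the number of edges of $\mathcal G$.

**Definition 1** With $\max\emptyset=0$, put
$$m(\mathcal B)=\max\{p_i:\ell_i\ne u\},\qquad w(\mathcal B)=\max\{p_iq_i:\ell_i\ne d\}.\qquad\square$$

For a concentration matrix $L$ and $\alpha,\beta\notin R\subseteq V$, let
$$L^{\alpha\beta\cdot R}=L_{\alpha\beta}-L_{\alpha R}L_{RR}^{-1}L_{R\beta}.$$
This is an entry of the concentration matrix of the variables in $V\setminus R$. If $\mathcal G$ follows $r$, put $R_{\alpha\beta}=\{\gamma:r(\gamma)>\max(r(\alpha),r(\beta))\}$. Then $L$ belongs to the model $\mathcal M(\mathcal G)$ if and only if
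$$L^{\alpha\beta\cdot R_{\alpha\beta}}=0\quad\text{for all nonadjacent }\alpha,\beta \tag{1}$$
(Frydenberg, 1990; Lauritzen, 1996, Section 3.2.3).

A distribution is *faithful* to $\mathcal G$ if its conditional independencies are exactly those given by the global Markov property. It is *$\lambda$-faithful* if, in addition, every nonzero partial correlation has absolute value at least $\lambda$.

For $n$ observations with positive definite sample covariance matrix $S$, define
$$\Phi(L)=\operatorname{tr}(SL)-\log\det(SL)-p .$$
This is twice the Kullback–Leibler divergence from $N(0,S)$ to $N(0,L^{-1})$. Put
$$\operatorname{dev}(\mathcal G)=n\min_{L\in\mathcal M(\mathcal G)}\Phi(L),\qquad \operatorname{BIC}(\mathcal G)=\operatorname{dev}(\mathcal G)+e(\mathcal G)\log n .$$
The *regret* of a $\mathcal B$-CG is the excess of its BIC over the minimum among all $\mathcal B$-CGs.

### 2.2 Computational complexity

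Input matrices are rational, and "poly" denotes a polynomial in the input length. A *formula* is a conjunction of $N$ clauses, each on three distinct Boolean variables. ETH implies that satisfiability cannot be decided in time $2^{o(N)}$ (Impagliazzo *et al.*, 2001). Randomised ETH is the corresponding hypothesis for algorithms with bounded error.

**Theorem 1** *Consider satisfiability for formulas with at most one satisfying assignment. It has no randomised polynomial algorithm unless* NP = RP. *Under randomised ETH it has no randomised algorithm running in time $2^{o(N)}$.*

The first assertion is due to Valiant and Vazirani (1986). The second combines Calabro *et al.* (2008) with the sparsification lemma of Impagliazzo *et al.* (2001).

Let $\iota(H)$ be the independence number of a graph $H$. The next statement is the quasilinear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007), combined with the linear reductions of Papadimitriou and Yannakakis (1991).

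**Theorem 2** *There are positive constants $\Delta,\gamma,c_0$ with the following property. For large $N$, a formula can be mapped in polynomial time to a number $b$ and a graph $H$ of maximum degree at most $\Delta$ on $v$ vertices, $N\le v\le N\log^{c_0}N$. If the formula is satisfiable then $\iota(H)\ge b$, and otherwise $\iota(H)\le b-\gamma v$.*

Our lower bounds apply to any supply of orderings that has members of every magnitude.

**Definition 2** A family of labelled block orderings is *$m$-regular* if, for some constant $c_1$ and every large $j$, a member with $j\le m(\mathcal B)\le c_1j$ can be constructed in time polynomial in $j$. We define *$w$-regular* in the same way. $\square$

## 3 Learning under faithfulness

We first show that blocks labelled $u$ contribute nothing to the exponent. The method is the usual dynamic programming over subsets.

**Proposition 3** *Let $N(0,\Sigma)$ be faithful to a $\mathcal B$-CG $\mathcal G$. The $\mathcal B$-essential graph of $\mathcal G$ can be computed from $\Sigma$ in time $3^{m(\mathcal B)}\mathrm{poly}$. Under $\lambda$-faithfulness with known $\lambda$, a sample of size $O(p/\lambda^2)$ can replace $\Sigma$, with success probability at least $0.9$.*

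*Proof.* For each $\mathcal B$-ranking, (1) determines the smallest graph following it whose model contains $\Sigma^{-1}$. Count each edge at the larger rank of its endpoints. The count at a rank class $T$ depends only on $T$ and on the set of earlier vertices. Hence the total can be minimised block by block. A $u$-block offers one possibility. In any other block, dynamic programming examines at most $3^{p_i}$ pairs of disjoint subsets.

Let $\mathcal H$ be a minimiser, so that $e(\mathcal H)\le e(\mathcal G)$. By faithfulness, every independence encoded by $\mathcal H$ is encoded by $\mathcal G$. Peña *et al.* (2014) proved that in this situation $\mathcal G$ can be transformed into $\mathcal H$ by edge additions and operations that preserve Markov equivalence. No addition can occur, so $\mathcal H$ is equivalent to $\mathcal G$. The merging procedure of Roverato and La Rocca (2004, Section 4.2) now gives the $\mathcal B$-essential graph in polynomial time.

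For the last assertion, with probability at least $0.9$ we have $(1-\delta)\Sigma\preceq S\preceq(1+\delta)\Sigma$ with $\delta=O(\sqrt{p/n})$ (Vershynin, 2018, Section 4.7). These inequalities pass to conditional covariance matrices, so all partial correlations are estimated to within $O(\delta)$. Thresholding at $\lambda/2$ then decides every instance of (1) correctly. $\square$

For the lower bound we hide a satisfying assignment in a conditioning set. The covariance matrix must be built without knowing the assignment. It must nevertheless have exact zeros where the assignment dictates, and no other small partial correlations.

**Theorem 4** *Let $\varphi$ be a formula with $N$ clauses and at most one satisfying assignment, and let $m=m(\mathcal B)\ge7N+2$. In polynomial time one can construct a covariance matrix $\Sigma$, with eigenvalues in $[1/2,2]$, that is $(3p)^{-9}$-faithful to a $\mathcal B$-consistent DAG $\mathcal D$. Moreover,*

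*(i) if $\varphi$ is satisfiable, then $e(\mathcal D)\le7Nm$;*

*(ii) otherwise $\mathcal D$ is complete on a block of size $m$.*

*Proof.* Take a block $V_i$ of size $m$ with $\ell_i\ne u$. The variables outside it will be independent standard normals, isolated in $\mathcal D$, and can be ignored.

Form a graph $\Gamma$ with a vertex for each clause and each of the seven assignments to its variables that satisfy it. Join two vertices if their assignments conflict. Independent sets of size $N$ correspond bijectively to satisfying assignments of $\varphi$. Identify the vertex set of $\Gamma$ with a subset $C$ of $V_i$, and put
$$Y=V_i\setminus C,\qquad \varepsilon=\frac1{16m^3},\qquad \kappa=\frac{\varepsilon^2N}{1+(N-1)\varepsilon}.$$
Give $\Sigma$ unit diagonal, and for $\alpha\neq\beta$ set
$$\Sigma_{\alpha\beta}=\begin{cases}2\varepsilon&\text{if }\alpha,\beta\text{ are adjacent in }\Gamma,\\ \kappa&\text{if }\alpha,\beta\in Y,\\ \varepsilon&\text{otherwise.}\end{cases}$$
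Then $\|\Sigma-I\|_{\rm op}\le2\varepsilon m<1/2$. Conditional variances are at most one, so it suffices to bound conditional covariances from below.

If $\alpha$ or $\beta$ lies in $C$, conditioning on any set changes their covariance by at most $2(2\varepsilon\sqrt m)^2\le\varepsilon/2$. It therefore remains at least $\varepsilon/2$.

Now let $Z\subseteq C$. The conditional covariance matrix of $Y$ given $Z$ is
$$(1-\kappa)I+f(Z)\mathbf 1\mathbf 1^{\top},\qquad f(Z)=\kappa-\varepsilon^2\,\mathbf 1^{\top}\Sigma_{ZZ}^{-1}\mathbf 1 .$$
If $Z$ is an independent set of size $N$, then $\Sigma_{ZZ}\mathbf 1=(1+(N-1)\varepsilon)\mathbf 1$, and so $f(Z)=0$ exactly.

In general, let $e(Z)$ count the edges of $\Gamma$ within $Z$. The identity $(I+M)^{-1}=I-M+M(I+M)^{-1}M$ gives
$$\mathbf 1^{\top}\Sigma_{ZZ}^{-1}\mathbf 1=|Z|-\varepsilon|Z|(|Z|-1)-2\varepsilon e(Z)+\theta,$$
$$\kappa/\varepsilon^2=N-\varepsilon N(N-1)+\theta',$$
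where $0\le\theta,\theta'\le8\varepsilon^2m^3=\varepsilon/2$. If $|Z|\ne N$, the two expressions differ by at least $1/2$. If $|Z|=N$ and $e(Z)\ge1$, they differ by at least $\varepsilon$. In both cases $\varepsilon^3\le|f(Z)|\le2m\varepsilon^2$.

After conditioning also on $j$ members of $Y$, the covariance of two other members is
$$\frac{(1-\kappa)f(Z)}{1-\kappa+jf(Z)}.$$
This is zero when $f(Z)=0$. Otherwise its absolute value is at least $\varepsilon^3/2\ge(3p)^{-9}$.

If $\varphi$ is unsatisfiable, no partial correlation within $V_i$ vanishes, which gives (ii). Otherwise let $Z^*$ be the unique independent set of size $N$. A partial correlation vanishes exactly when both variables lie in $Y$ and the conditioning set meets $C$ in $Z^*$. Order $V_i$ as $Z^*,Y,C\setminus Z^*$, and let $\mathcal D$ contain every forward arrow except those within $Y$.

In $\mathcal D$, a set separating two members of $Y$ must contain their common parents $Z^*$ and avoid their common children $C\setminus Z^*$. These conditions are also sufficient. Indeed, every path between them meets $C$. If it meets $Z^*$, its earliest vertex is a noncollider in $Z^*$. If it meets $C\setminus Z^*$, its latest vertex is a collider all of whose descendants lie in $C\setminus Z^*$.

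Thus separation and conditional independence agree for pairs of vertices. For sets, both relations hold exactly when they hold for all pairs, so $\Sigma$ is faithful to $\mathcal D$. Every edge of $\mathcal D$ meets $C$, which gives (i). $\square$

**Corollary 5** *Restrict the input to covariance matrices that are $(3p)^{-9}$-faithful to a $\mathcal B$-consistent DAG.*

*(i) Under randomised ETH, on no $m$-regular family can the $\mathcal B$-essential graph be computed in time $2^{o(m(\mathcal B))}\mathrm{poly}$.*

*(ii) Let $\mathcal B$ be $(V^d)$ or $(V^g)$, and fix $0<\delta<1$. Unless* NP = RP, *no randomised polynomial algorithm distinguishes the case of a complete DAG from that of a DAG with at most $p^{1+\delta}$ edges. Nor can such an algorithm find, for every input of the second kind, an incomplete CG whose model contains the distribution.*

*Proof.* For (i), choose $\mathcal B$ with $15N+2\le m(\mathcal B)=O(N)$. The two cases of Theorem 4 then have different numbers of edges, and Theorem 1 applies.

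For (ii), take $p=\lceil(15N)^{1/\delta}\rceil+2$. An incomplete CG of the required kind exists only when $\varphi$ is satisfiable, and it can be verified by (1). $\square$

A sample can be simulated from $\Sigma$, so these conclusions also cover algorithms that use polynomially many observations.

## 4 Learning from a finite sample

When the sample is too small to decide every instance of (1), graphs have to be compared by their fit. The relevant parameter is now $w(\mathcal B)$.

**Proposition 6** *Given $S$ and $n$, a $\mathcal B$-CG with regret at most one can be found in time $2^{O(p+w(\mathcal B))}\mathrm{poly}$.*

*Proof.* The likelihood factorises over the blocks, with variation independent parameters, so each block can be optimised separately. For a $d$-block, the algorithm of Silander and Myllymäki (2006) takes time $2^{O(q_i)}\mathrm{poly}$. Any other block has at most $4^{p_iq_i}$ configurations of internal and incoming edges. Each is scored by convex programmes in the canonical parameters of its chain components. These can be solved to accuracy $p^{-3}$ in polynomial time. $\square$

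The obstacle to a matching lower bound is that a covariance matrix cannot prescribe arbitrary interactions among $p^2$ candidate edges. We identify the interactions that it can prescribe, and then show that they suffice.

### 4.1 The deviance and products of graphs

For a positive definite matrix $D$ and a symmetric matrix $M$, put
$$|M|=2^{-1/2}\|D^{-1/2}MD^{-1/2}\|_F .$$
The following is a uniform version of the usual quadratic approximation to the deviance. See Evans (2020) for the role of local geometry in model selection.

**Lemma 7** *Let $K=S^{-1}$ satisfy $(1-\zeta)D\preceq K\preceq(1+\zeta)D$, where $\zeta$ is below a small absolute constant. Suppose that $L$ is symmetric with $|L-K|\le\zeta$, or that $L$ is positive definite with $\Phi(L)\le\zeta^2$. Then $L$ is positive definite and*
$$\Phi(L)=(1+O(\zeta))\,|L-K|^2,$$
*with an absolute implied constant.*

*Proof.* Let $\mu_j$ be the eigenvalues of $K^{-1/2}(L-K)K^{-1/2}$. Then $\frac12\sum\mu_j^2=(1+O(\zeta))|L-K|^2$ and $\Phi(L)=\sum\{\mu_j-\log(1+\mu_j)\}$. Either hypothesis gives $\max|\mu_j|=O(\zeta)$, and Taylor's formula applies to each term. $\square$

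Suppose that $D$ is block diagonal, with blocks $P$ and $Q$ on disjoint sets $A$ and $A'$. For an $A\times A'$ matrix $X$, let $\tilde X$ be the symmetric matrix with blocks $X$ and $X^\top$ and zeros elsewhere. Put
$$\|X\|^2=\operatorname{tr}(P^{-1}XQ^{-1}X^{\top}).$$
Then
$$|\tilde X|=\|X\|,\qquad |M|\ge\|M_{AA'}\|. \tag{2}$$
Thus the candidate edges between $A$ and $A'$ interact through the Kronecker product $P\otimes Q$.

The corresponding operation on graphs is the Cartesian product $\Gamma\,\Box\,\Gamma'$. Its vertices are the cells of an array with rows indexed by $\Gamma$ and columns by $\Gamma'$. Two cells are adjacent if they share a row and have adjacent columns, or share a column and have adjacent rows.

We embed an arbitrary graph of bounded degree in such a product by routing, a device familiar from short PCPs (Polishchuk and Spielman, 1994). We use the following form of Beneš routing (Leighton, 1992, Section 3.2). Given a permutation of $\{0,1\}^h$, one can find in time $2^{O(h)}$ a walk of length $2h+1$ from each point to its image. Each step changes at most one coordinate, and at each time the walks occupy distinct points.

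**Lemma 8** *Let $H$ have bounded degree and at most $2^h$ vertices, where $h=h_1+h_2\ge1$. Put $l=2h+1$, and obtain $H^\circ$ by inserting $2l$ new vertices in every edge of $H$. In time $2^{O(h)}$ one can construct graphs $\Gamma,\Gamma'$ and an embedding of $H^\circ$ as an induced subgraph of $\Gamma\,\Box\,\Gamma'$ such that*

*(i) $\Gamma$ and $\Gamma'$ have $O(h^22^{h_1})$ and $O(h^22^{h_2})$ vertices, and degrees $O(h^3)$;*

*(ii) each original vertex lies in the same row as all its neighbours.*

*Proof.* Give the vertices of $H$ distinct positions $(x,y)\in\{0,1\}^{h_1}\times\{0,1\}^{h_2}$. Split the edges into a bounded number of matchings. Orient each matching, extend it to a permutation and route it. If an edge receives the walk $(x_0,y_0),\dots,(x_l,y_l)$, place its new vertices at
$$(x_0,y_1),(x_1,y_1),(x_1,y_2),(x_2,y_2),\dots,(x_{l-1},y_l),(x_l,y_l).$$
Each position is then used by $O(h)$ vertices.

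Call the $2l+1$ edges of this path horizontal and vertical in turn, beginning and ending with a horizontal edge. Horizontal edges preserve $x$ and vertical edges preserve $y$. The components formed by the horizontal edges, or *row pieces*, are single edges and stars centred at original vertices. The components formed by the vertical edges, or *column pieces*, are single edges and single original vertices.

Give type $0$ to every piece containing an original vertex. Along each path, give the other row pieces the types $1,2,1,\dots$, and do the same with the other column pieces. Since $l$ is odd, the first and last vertical edges both have type $1$. Consequently:

(a) two vertices in one row piece are adjacent exactly when their column pieces have different types;

(b) two vertices in one column piece are adjacent, and their row pieces have different types.

Say that two row pieces conflict if they have the same $x$ and contain vertices whose values of $y$ are at Hamming distance at most one. Each row piece conflicts with $O(h^2)$ others. Colour them greedily with $O(h^2)$ colours so that conflicting pieces differ. Treat the column pieces symmetrically.

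The vertices of $\Gamma$ are the triples $(x,\text{colour},\text{type})$. Two are adjacent if their values of $x$ are at distance at most one and their types differ. Define $\Gamma'$ in the same way from $y$. Map each vertex of $H^\circ$ to the triples of its row piece and its column piece. Then (i) and (ii) hold, and edges map to edges by (a) and (b).

Conversely, suppose that two distinct vertices have the same row and equal or adjacent columns. The colouring puts them in the same row piece. Symmetrically, the same column and equal or adjacent rows put them in the same column piece. By (b) they cannot share both pieces, so the map is injective. By (a) and (b), adjacent cells come only from adjacent vertices. $\square$

### 4.2 Approximate minimisation of BIC

A lower bound for the label $u$ does not automatically extend to $g$, because a graph with arrows might score better than every UG. We prevent this by arranging four groups of variables in a chordless four-cycle.

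**Theorem 9** *Assume ETH. There is an absolute constant $c$ with the following property. Consider any $w$-regular family whose members satisfy $w=w(\mathcal B)\ge p\log^cp$. No deterministic algorithm running in time $2^{w/\log^cp}\,\mathrm{poly}$ finds, on all inputs from this family, a $\mathcal B$-CG with regret at most $w/\log^cp$. This holds even if $n=p^7$ and the eigenvalues of $S$ lie in $[1/2,2]$.*

*Proof.* Let $H$, with $v$ vertices, come from a formula by Theorem 2. We show that such an algorithm determines $\iota(H)$ to within $o(v)$.

*Step 1: the input.* Choose $\mathcal B$ with $v\log^5v\le w=O(v\log^5v)$. Since $p\le w\le p^2$, we have $\log p\asymp\log v$. Let $V_i$ be a block with $\ell_i\neq d$ and $p_iq_i=w$.

On the later blocks let $S$ be the identity, uncorrelated with the rest. Restricting a $\mathcal B$-CG to $V_1\cup\dots\cup V_i$ does not increase its BIC, by (1) and the monotonicity of divergence under marginalisation. Extending a graph by isolated vertices leaves its BIC unchanged. Hence restriction does not increase regret, and we may disregard the later blocks.

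Put $a=\lfloor p_i/8\rfloor$ and $a'=\lfloor q_i/8\rfloor$. Partition the remaining vertices into $A,A',U,U'$ with
$$A\cup U\subseteq V_i,\qquad |A|=|U|=a,\qquad |A'|=a',\qquad |U'|\ge5a'.$$
We have $p_i\ge\log^cp$ and $aa'\asymp v\log^5p$. We can therefore apply Lemma 8 with $2^{h_1}\asymp a/\log^2p$ and $2^{h_2}\asymp a'/\log^2p$. After adding isolated vertices, $\Gamma$ and $\Gamma'$ have vertex sets $A$ and $A'$. Let $M_\Gamma,M_{\Gamma'}$ be their adjacency matrices. Let $T\subseteq A\times A'$ be the image of $H^\circ$, so that $|T|=O(v\log p)$.

Set $\varepsilon=\lceil\log p\rceil^{-8}$ and
$$P=I-\varepsilon M_\Gamma,\qquad Q=I-\varepsilon M_{\Gamma'},\qquad D=\operatorname{diag}(P,Q,I_U,I_{U'}).$$
Let the $A\times A'$ matrix $W$ equal $1-\varepsilon/2$ on $T$ and zero elsewhere. Let $\Lambda$ be the adjacency matrix of the graph that joins all pairs except those in $A\times A'$ and $U\times U'$, and let $e_0$ be its number of edges. Put $t=1/\lceil p^{9/8}\rceil$, and choose a rational $\tau>0$ with $\tau^2=(1+O(1/p))(\log n)/n$. The input is $S=K^{-1}$, where
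$$K_0=D-t\Lambda,\qquad K=K_0+\tau\tilde W .$$
All eigenvalues of $D$, $K_0$ and $K$ tend to one, and Lemma 7 applies with $\zeta=3p^{-1/8}$.

For $E\subseteq A\times A'$ define
$$F(E)=|E|+\min\{\|X-W\|^2: X\text{ vanishes outside }E\}.$$
Write $s(\mathcal G)=\operatorname{BIC}(\mathcal G)/\log n-e_0$, and let $E_{\mathcal G}$ be the set of pairs in $A\times A'$ that are adjacent in $\mathcal G$.

*Step 2: $\min s\le\min F+O(\zeta w)$.* Let $E$ and $X$ attain $\min F$, which is at most $aa'$. Let $\mathcal G$ have the edges of $\Lambda$ and $E$, and follow a $\mathcal B$-ranking that is constant on $V_i$. Such a ranking exists because $\ell_i\ne d$.

Every nonadjacent pair meets $V_i$ and so has $R_{\alpha\beta}=\emptyset$. Hence $L=K_0+\tau\tilde X$ satisfies (1). Since $|L-K|=\tau\|X-W\|\le\tau p$, Lemma 7 gives the claim.

*Step 3: if $s(\mathcal G)\le2aa'$, then $s(\mathcal G)\ge F(E_{\mathcal G})-O(\zeta w)$.* Let $\mathcal G$ follow $r$, and let $L$ attain its deviance. Then $\Phi(L)=O(p^2\tau^2)$, so Lemma 7 gives $\|L-K_0\|_{\rm op}=O(p\tau)$. A Schur complement is the inverse of a principal submatrix of the inverse, and all these matrices have eigenvalues near one. Therefore, uniformly in $\alpha,\beta,R$,
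$$|L^{\alpha\beta\cdot R}-K_0^{\alpha\beta\cdot R}|=O(p\tau)=O(p^{-5/2}\log^{1/2}p)=o(t^2). \tag{3}$$

Write $K_0=I-J$. The matrix $J$ has nonnegative entries, and $(I-J_{RR})^{-1}=\sum_{j\geq0}(J_{RR})^j$. Hence
$$-K_0^{\alpha\beta\cdot R}\ \ge\ J_{\alpha\beta}+\sum_{\gamma\in R}J_{\alpha\gamma}J_{\gamma\beta}.$$
The right-hand side is at least $t^2$ if $\alpha,\beta$ are adjacent in $\Lambda$ or have a common $\Lambda$-neighbour in $R$. By (1) and (3), three things follow.

(a) Every edge of $\Lambda$ is present in $\mathcal G$.

(b) If $\alpha\in A$ and $\alpha'\in A'$ are nonadjacent, then $R_{\alpha\alpha'}$ avoids $U\cup U'$.

(c) If $\beta\in U$ and $\beta'\in U'$ are nonadjacent, then $R_{\beta\beta'}$ avoids $A\cup A'$.

By (a) and the bound on $s(\mathcal G)$, we have $\Phi(L)=O(w\tau^2)$. For the same reason some pair $\beta,\beta'$ as in (c) exists, because $|U||U'|\ge5aa'$.

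Now take any pair $\alpha,\alpha'$ as in (b). Both $r(\beta)$ and $r(\beta')$ are at most $\max(r(\alpha),r(\alpha'))$, so $R_{\alpha\alpha'}\subseteq R_{\beta\beta'}$. Thus $R_{\alpha\alpha'}$ avoids all four groups and is empty. It follows that $L_{\alpha\alpha'}=0$.

Hence $X=L_{AA'}/\tau$ vanishes outside $E_{\mathcal G}$. By (2), $|L-K|\ge\tau\|X-W\|$, and Lemma 7 completes this step.

*Step 4: evaluation of $F$.* Regard $W$ as a vector indexed by cells. Put $\Omega=P\otimes Q$, and let $\bar E$ be the complement of $E$. Minimising the quadratic form over the free coordinates gives
$$F(E)=|E|+W_{\bar E}^{\top}(\Omega_{\bar E\bar E})^{-1}W_{\bar E}.$$
If $M$ is the adjacency matrix of $\Gamma\,\Box\,\Gamma'$, then $\Omega=I-\varepsilon M+\varepsilon^2M_\Gamma\otimes M_{\Gamma'}$. The degrees are $O(\log^3p)$, so in operator norm
$$(\Omega_{\bar E\bar E})^{-1}=I+\varepsilon M_{\bar E\bar E}+O(\varepsilon^2\log^6p).$$
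Let $Z=T\setminus E$, and let $e(Z)$ count the edges of $H^\circ$ within $Z$. Since the embedding is induced,
$$F(E)=|T|+|E\setminus T|-\varepsilon\{|Z|-2e(Z)\}+O(\varepsilon v/\log p).$$
The maximum of $|Z|-2e(Z)$ is $\iota(H^\circ)$, as one sees by deleting an endpoint of each edge within $Z$. Inserting two vertices in an edge raises the independence number by one (Poljak, 1974), so $\iota(H^\circ)=\iota(H)+l\,e(H)$. Therefore
$$\min F=|T|-\varepsilon\{\iota(H)+l\,e(H)\}+o(\varepsilon v). \tag{4}$$

*Step 5: conclusion.* Take $c>\max(13,c_0+5)$. Since $\varepsilon v\asymp w/\log^{13}p$, both $\zeta w$ and the permitted regret are $o(\varepsilon v)$. By Steps 2 and 3, the output $\mathcal G$ satisfies $F(E_{\mathcal G})=\min F+o(\varepsilon v)$.

We can compute $F(E_{\mathcal G})$ exactly in polynomial time, and (4) then gives $\iota(H)$ to within $o(v)$. By Theorem 2 this decides satisfiability. The total time is $2^{o(N)}$, contrary to ETH. $\square$

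For $\mathcal B=(V^u)$ and $\mathcal B=(V^g)$ we have $w=p^2$. The saturated model always has regret at most $\binom p2\log n$, and exhaustive search takes time $2^{O(p^2)}\mathrm{poly}$. In these cases Theorem 9 is therefore sharp, up to logarithmic factors, in both the accuracy and the exponent.

### 4.3 Recovery of the true graph

Theorem 9 concerns one score and an arbitrary matrix $S$. We now allow any learning procedure and let the data be an actual sample from the model.

**Definition 3** A distribution with concentration graph $\mathcal G^*$ is *resolved* by $n$ observations if, with probability at least $0.9$, we have $\operatorname{dev}(\mathcal G^*)\le p^3$ while every other UG with at most $e(\mathcal G^*)$ edges has deviance greater than $2p^3$. $\square$

For a resolved distribution, exhaustive search finds $\mathcal G^*$ as the sparsest graph that fits. Let $\mathcal P_p$ be the class of distributions on $p$ variables that

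(a) are resolved by $p^{38}$ observations;

(b) have a concentration matrix with eigenvalues in $[p^{-9},p^5]$;

(c) have all nonzero partial correlations given the remaining variables at least $p^{-22}$ in absolute value.

Algorithms receive the observations rounded to $p$ binary places, which has a negligible effect by (b).

**Theorem 10** *For large $p$, the concentration graph of any member of $\mathcal P_p$ can be recovered with probability at least $2/3$*

*(i) from $p^{38}$ observations in time $2^{O(p^2)}$;*

*(ii) from $p^{46}$ observations in polynomial time.*

*Under randomised ETH there is a constant $c$ such that no randomised algorithm achieves this from $p^{38}$ observations in time $2^{p^2/\log^cp}$.*

*Proof.* Part (i) is exhaustive search. Part (ii) follows by thresholding, as in Proposition 3. For the lower bound, let $\varphi$ have $N$ clauses and at most one satisfying assignment.

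*Step 1: constraints on rectangle sums.* Introduce a binary indicator for each clause and each assignment satisfying that clause. Require the seven indicators of a clause to sum to one. For every two consecutive occurrences of a variable, add a further equation. It requires that the indicators making the variable true in the first clause, together with those making it false in the second, sum to one.

Solutions correspond bijectively to satisfying assignments. Each equation has between six and eight terms, and each indicator occurs in at most seven equations. Apply Lemma 8 to the incidence graph $H$ of indicators and equations, with $h_1=h_2$ as small as possible.

Consider rectangles $I\times J$ of cells. Here $I$ is a vertex or an edge of $\Gamma$, and $J$ is a nonempty set of at most eight vertices in a closed neighbourhood of $\Gamma'$. Give each rectangle a set $\Theta_{IJ}$ of allowed sums:

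- $\{0,1\}$ for a single cell occupied by a vertex of $H^\circ$ that is not an equation;
- $\{0\}$ for any other single cell;
- $\{0,2\}$ for an edge of $H^\circ$ that is not incident to an equation;
- $\{1\}$ for the set of neighbours of an equation, which is a rectangle by Lemma 8 (ii);
- $\{0,\dots,16\}$ otherwise.

The third rule copies each indicator along its paths, and the fourth checks the equations. Hence the arrays $Z$ on the cells of $\Gamma\,\Box\,\Gamma'$ whose rectangle sums are all allowed correspond bijectively to the satisfying assignments of $\varphi$.

*Step 2: a sparse matrix.* Let $A$ index the sets $I$, and let $A'$ consist of $34$ copies of each set $J$. Put $V=A\cup A'$, so that $p=\sqrt N(\log N)^{O(1)}$.

For a real array $Z$, let $\hat Z$ be the $A\times A'$ matrix of its rectangle sums. Then $\hat Z=M_1ZM_2^{\top}$ for two incidence matrices $M_1,M_2$. Let $\Pi,\Pi'$ be the orthogonal projections onto their column spaces. The matrices $\hat Z$ are exactly the matrices of the form $\Pi X\Pi'$.

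Define $W$ by filling the $34$ entries of each rectangle with its allowed values, each repeated $34/|\Theta_{IJ}|$ times. Put $s_0=\sum_{I,J}(34-34/|\Theta_{IJ}|)$. Suppose that $\varphi$ is satisfiable, with array $Z^*$. Then $X^*=W-\hat Z^*$ is an integer matrix with exactly $s_0$ nonzero entries, and its support determines $Z^*$.

Set
$$P=p^4\Pi+p^{-8}(I-\Pi),\qquad Q=p^4\Pi'+p^{-8}(I-\Pi'),\qquad D=\operatorname{diag}(P,Q).$$
Decomposing a matrix along the projections gives
$$\|X\|\ge p^2\|X-\Pi X\Pi'\|_F,\qquad \|\hat Z^*\|=p^{-4}\|\hat Z^*\|_F\le16p^{-3}. \tag{5}$$

We claim that if $\|X-W\|\le1$ and $X$ has at most $s_0$ nonzero entries, then $X$ has the same support as $X^*$. By (5), some real array $Z$ makes every entry of $X-W+\hat Z$ at most $p^{-2}$ in absolute value. A rectangle sum can be this close to at most one integer. So at most $34/|\Theta_{IJ}|$ of the corresponding entries of $X$ vanish.

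The bound $s_0$ forces equality for every rectangle. Thus every rectangle sum of $Z$ is within $p^{-2}$ of an allowed value, and $X$ vanishes exactly at the copies of that value. In particular, each entry of $Z$ is within $p^{-2}$ of $0$ or $1$. Rounding the entries changes each sum by at most $16p^{-2}$, so the rounded array has exactly those allowed sums. It must be $Z^*$, which proves the claim.

*Step 3: the distribution.* Let $\Lambda$ be the adjacency matrix of the two cliques $A$ and $A'$, and put $\theta=p^{-12}$. Choose $t\in\{\theta,3\theta,\dots,(2p^2-1)\theta\}$ so that every off-diagonal entry of $K_0=D+t\Lambda$ within a clique has absolute value at least $\theta$. This is possible because each pair excludes at most one value of $t$. With $\tau=p^{-17}$ and $n=p^{38}$, put
$$K_1=K_0+\tau\tilde W,\qquad L^*=K_0+\tau\tilde X^* .$$
Both matrices lie between $(1-3/p)D$ and $(1+3/p)D$. By (2) and (5),
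$$|L^*-K_1|\le16p^{-20}. \tag{6}$$

The concentration graph $\mathcal G^*$ of $L^*$ consists of the two cliques and the support of $X^*$. The nonzero entries of $L^*$ are at least $\tau$ in absolute value and its diagonal is at most $2p^4$. So conditions (b) and (c) hold.

To check (a), draw $n$ observations with concentration matrix $L^*$. Then
$$\mathrm E\,\|(L^*)^{1/2}S(L^*)^{1/2}-I\|_F^2=p(p+1)/n .$$
Hence $|S^{-1}-L^*|=O_P(p^{-18})$, and Lemma 7 gives $\operatorname{dev}(\mathcal G^*)=O_P(p^2)$.

Let $\mathcal G$ be any UG with $e(\mathcal G)\le e(\mathcal G^*)$ and deviance at most $2p^3$, attained at $L$. By Lemma 7 and (6), with probability tending to one every such $L$ satisfies
$$|L-K_1|=O(p^{-35/2})\le\tau .$$
The entries of $L-K_1$ are then at most $\sqrt2\,p^4\tau<\theta$ in absolute value, so $\mathcal G$ contains both cliques. Therefore $X=L_{AA'}/\tau$ has at most $s_0$ nonzero entries, and $\|X-W\|\le1$ by (2). The claim in Step 2 gives $\mathcal G=\mathcal G^*$. Thus $L^*$ defines a member of $\mathcal P_p$.

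*Step 4: the reduction.* The matrix $K_1$ can be computed from $\varphi$ in polynomial time, without knowing $Z^*$. Simulate $n$ rounded observations with this concentration matrix. This takes polynomial time, with error $o(1)$ in total variation.

If $\varphi$ is satisfiable, Lemma 7 and (6) bound the divergence between samples from $K_1$ and from $L^*$ by $O(n|L^*-K_1|^2)=O(p^{-2})$. By Pinsker's inequality, the supposed algorithm returns $\mathcal G^*$ with probability at least $2/3-o(1)$. We read an assignment from its output and accept only if it satisfies $\varphi$. For large $c$ the total time is $2^{o(N)}$, contrary to Theorem 1. $\square$

## 5 Discussion

The size of a search space is a poor guide to the cost of searching it. There are more DAG models than UGs, yet BIC can be optimised over DAGs in time $2^{O(p)}$, while under ETH even a coarse optimisation over UGs needs a nearly quadratic exponent. With faithfulness and enough data the comparison is reversed. Undirected blocks then take polynomial time, and the freedom to place arrows inside a block is what makes learning exponential. A block labelled $g$ is subject to both lower bounds.

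These are worst-case statements for Gaussian models. The hard graphs have vertices of large degree, so they do not conflict with efficient methods for sparse neighbourhoods. We have not tried to minimise the exponents of the sample sizes.

Two questions remain. Theorems 9 and 10 lose logarithmic factors in the exponent, and we do not know whether this can be avoided at polynomial sample size. Nor do they decide whether a fitting UG with at most a large constant times the true number of edges can be found in time $2^{p^{2-\delta}}$.
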